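# Maximizing One-Sided Agreement with XOR: Hardness and Certificates Meet at the Exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a parity that is correct on all examples with one label and on as many as possible of the $m$ examples with the other label. Bshouty and Burroughs gave a $\frac12$-approximation algorithm. Under a quasi-polynomial hardness assumption, they ruled out ratios slightly above $\frac12$ for one version of the problem and slightly above $\frac23$ for the other. We determine how far such bounds can be taken. For both versions and every $\gamma>0$, the ratio $\frac12+m^{\gamma-1/3}$ is NP-hard under randomized reductions. At the ratio $\frac12+\frac1{16}m^{-1/3}$, the associated gap problem is in coNP. Hence no such reduction improves the exponent $1/3$ unless the polynomial hierarchy collapses. In terms of the dimension $n$, the ratio $\frac12+\frac1{4n}$ is achievable in polynomial time and $\frac12+n^{\gamma-1}$ is NP-hard. The same results hold for two-sided agreement and for the maximum weight of a binary linear code.

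**Keywords:** maximizing agreements, one-sided error, parities, approximation, coNP, covering radius

## 1. Introduction

In the heuristic learning model of Pitt and Valiant (1988), mistakes are tolerated on only one of the two labels. Bshouty and Burroughs (2005) studied the resulting optimization problems for many concept classes. The class XOR stands out in their work because both of its one-sided problems are hard and both have constant-factor approximation algorithms. The two problems are as follows.

**XOR-MNA**

**Input:** Multisets $\mathcal P$ and $\mathcal N$ of positive and negative examples over $\{0,1\}^n$.

**Output:** A function in XOR that is correct on all of $\mathcal P$ and, subject to this, on as much of $\mathcal N$ as possible.

**XOR-MPA**

**Input:** As above.

**Output:** A function in XOR that is correct on all of $\mathcal N$ and, subject to this, on as much of $\mathcal P$ as possible.

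The two-sided problem XOR-MA allows mistakes on either label and counts all agreements. All three problems are approximable within $\frac12$. We ask how small an improvement on $\frac12$ is already NP-hard.

### 1.1. The concept class and its parameters

Following Bshouty and Burroughs, **XOR** consists of the linear functions $\mathbb F_2^n\to\mathbb F_2$, which we call *parities*, together with the constant 1. Throughout, $\Pi$ denotes any one of XOR-MNA, XOR-MPA and XOR-MA.

An example is *hard* if it must be classified correctly, and *soft* otherwise. We write $m\ge1$ for the number of soft examples, counted with multiplicity. A hypothesis is *feasible* if it is correct on all hard examples. Its *value* is the number of soft examples on which it is correct, and $\mathrm{opt}$ is the largest value of a feasible hypothesis. An $\alpha$-approximation is a feasible hypothesis of value at least $\alpha\cdot\mathrm{opt}$.

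When the only negative example is the zero vector, XOR-MPA is the problem MAX WEIGHT: find a heaviest word in a binary linear code of length $m$ with $n$ generators. All of our results hold for this special case as well.

We use two promise problems.

**The $\alpha$-gap problem for $\Pi$**

**Input:** An instance of $\Pi$ and an integer $c$.

**Output:** YES if $\mathrm{opt}\ge c$, and NO if $\mathrm{opt}<\alpha c$.

**$\mathrm{Gap}_\Pi(\kappa,\tau)$**, for constants $0<\kappa<1$ and $\tau>0$

**Input:** An instance of $\Pi$, with $m$ large enough that the two cases below are disjoint.

**Output:** YES if $\mathrm{opt}\ge m-m^\kappa$, and NO if $\mathrm{opt}\le(\frac12+m^{-\tau})m$.

A promise problem is in coNP if its NO instances have short, efficiently checkable certificates that no YES instance has. A *randomized reduction* is a polynomial-time many-one reduction with error probability at most $1/3$.

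### 1.2. Previous results

Håstad (2001) proved that linear equations modulo 2 are NP-hard to approximate within any constant above $\frac12$. Moshkovitz and Raz (2010) obtained NP-hardness with a slowly vanishing excess over $\frac12$. Håstad and Venkatesh (2004) studied a related but different objective, the number of satisfied equations beyond one half.

Bshouty and Burroughs (2005, Theorems 29 and 30) ruled out the ratio $\frac12+2^{-(\log n)^c}$ for XOR-MNA and the ratio $\frac23+2^{-(\log n)^c}$ for XOR-MPA. Here $c>0$ is a small constant, and the assumption is $\mathrm{NP}\not\subseteq\mathrm{RTIME}(n^{O(\log\log n)})$. Their second bound improved the $\frac9{10}$ of Itoh (2000) for MAX WEIGHT.

For the minimization version, the nearest codeword problem, OpenAI (2026, Chapter 7) proved NP-hardness within $N^{1/200}$ for codes of length $N$. Liu and Song then improved the gap of that reduction (see Hair & Sahai, 2026; Gao, 2026). To our knowledge, Song's preprint already claims the factor $N^{1-\varepsilon}$ for binary codes. We need that factor and do not count it as new. We include a short proof, so that our results depend on none of these preprints.

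Limits on NP-hardness are known for lattice problems (Goldreich & Goldwasser, 2000; Aharonov & Regev, 2005). Brakerski et al. (2019) gave such a limit for decoding balanced codes at very low noise. We know of no earlier limit of this kind for the approximation ratio of maximum agreement with parities.

Our certificates combine two known ideas. The first is to refute near-satisfiability by exhibiting many contradictory subsystems, as Feige, Kim, and Ofek (2006) did for random formulas. The second is the bound of Tietäväinen (1990), by which a code of length $m$ and dual distance $d$ has covering radius at most $m/2-\Omega(\sqrt{dm})$. The squared-polynomial argument behind this bound also appears in Navon and Samorodnitsky (2009) and in decoded quantum interferometry (Jordan et al., 2025; Marwaha et al., 2025).

### 1.3. Our results

Table 1 lists our bounds. The main result is that its first two rows meet at the exponent $1/3$.

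*Table 1.* Results for XOR-MNA, XOR-MPA, XOR-MA and MAX WEIGHT. Here $\gamma>0$ is an arbitrarily small constant.

| Ratio | Status | Where |
|---|---|---|
| $\frac12+m^{\gamma-1/3}$ | gap problem NP-hard under randomized reductions | Cor. 7 |
| $\frac12+\frac1{16}m^{-1/3}$ | gap problem in coNP | Cor. 11 |
| $\frac12+\frac14m^{-1/2}$ | achievable in randomized polynomial time | Thm. 14 |
| $\frac12+n^{\gamma-1}$ | NP-hard under deterministic reductions | Thm. 5 |
| $\frac12+\frac1{4n}$ | achievable in deterministic polynomial time | Thm. 13 |

We also locate a whole line of thresholds. For every $0<\kappa<2/3$, the problem $\mathrm{Gap}_\Pi(\kappa,\tau)$ is NP-hard under randomized reductions if $\tau<\kappa/2$, and it is in coNP if $\tau>\kappa/2$ (Theorems 6 and 12).

The principal new step is Lemma 9, a version of Tietäväinen's bound that needs no assumption on the dual distance. For any system of $m$ equations and any $1\le k\le m/8$, it gives one of two conclusions:

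- there is a short proof that every assignment violates more than $k$ equations; or
- some assignment satisfies at least $m/2+m/(14\sqrt k)-k$ equations.

In the first case, satisfying half of the equations certifiably beats the ratio $\frac12$ by order $k/m$. In the second case, the gain is of order $1/\sqrt k$ as long as $k$ is at most a small multiple of $m^{2/3}$. The two gains balance when $k$ is of order $m^{2/3}$. The matching lower bounds follow from nearest-codeword hardness by standard amplification and sampling tools.

In terms of $m$, our threshold concerns NP-hardness. We do not decide whether the ratios $\frac12+m^{-\theta}$ with $1/3<\theta<1/2$ are achievable in polynomial time.

Section 2 relates samples to linear systems and proves the hardness result from which we reduce. Section 3 contains the lower bounds. Section 4 contains the certificates and the algorithms.

## 2. Preliminaries

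### 2.1. Samples and linear systems

A *system* $L$ is a list of affine equations over $\mathbb F_2$. We write $\mathrm{opt}(L)$ for the largest number of them that one assignment satisfies.

**Lemma 1.** *Given an instance of $\Pi$, one can do one of the following in polynomial time.*

1. *Determine that the constant 1 is the only feasible hypothesis.*
2. *Construct a system $L$ of $m$ equations in at most $n$ variables whose assignments correspond to the feasible parities, with values preserved.*

**Proof:** Each example is an affine equation in the coefficients of the parity. If the hard equations are inconsistent, then the problem is XOR-MNA and the first case holds. Otherwise, parametrize their solutions by Gaussian elimination and substitute into the soft equations. $\square$

The feasibility and value of the constant 1 can be checked directly. It therefore suffices to give algorithms and certificates for systems.

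The next lemma goes in the other direction. For a multiset $A$ of vectors in $\mathbb F_2^N$, let $\pi_A(x)$ be the fraction of $a\in A$ with $\langle a,x\rangle=1$.

**Lemma 2.** *Let $V\subseteq\mathbb F_2^N$ be a subspace, let $\lambda:V\to\mathbb F_2$ be a nonzero linear function, and let $A$ be a multiset of $m$ vectors in $\mathbb F_2^N$. One can construct in polynomial time an instance of $\Pi$ of dimension $n=N$, with $m$ soft examples, such that the following hold for all $\eta,\delta\ge0$.*

1. *If some $x\in V$ has $\lambda(x)=1$ and $\pi_A(x)\le\eta$, then $\mathrm{opt}\ge(1-\eta)m$.*
2. *If $\pi_A(x)\le\frac12+\delta$ for all $x\in V$, and $\pi_A(x)\ge\frac12-\delta$ whenever $\lambda(x)=1$, then $\mathrm{opt}\le(\frac12+\delta)m$.*

**Proof:** Fix a linear surjection $\mathbb F_2^N\to V$. It lets us regard a parity as an element $x\in V$, and a linear function on $V$ as an example vector. We identify $a\in A$ with the function $x\mapsto\langle a,x\rangle$.

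For XOR-MNA, take
$$\mathcal P=\{(\lambda,1)\},\qquad \mathcal N=\{(a,0):a\in A\}.$$
A parity $x$ is feasible exactly when $\lambda(x)=1$, and its value is $(1-\pi_A(x))m$. The constant 1 has value 0.

For XOR-MPA, take
$$\mathcal P=\{(a+\lambda,1):a\in A\},\qquad \mathcal N=\{(\mathbf 0,0)\}.$$
The constant 1 is infeasible. A parity $x$ has value $(1-\pi_A(x))m$ if $\lambda(x)=1$, and value $\pi_A(x)m$ if $\lambda(x)=0$. This is an instance of MAX WEIGHT.

For XOR-MA, fix $x^0\in V$ with $\lambda(x^0)=1$, and use a surjection onto $\ker\lambda$ instead. Take the examples $(a|_{\ker\lambda},\langle a,x^0\rangle)$ for $a\in A$. A parity $x\in\ker\lambda$ has value $(1-\pi_A(x^0+x))m$. The constant 1 has value $\pi_A(x^0)m$.

In each case, both claims follow from the listed values. $\square$

### 2.2. The source of hardness

We write $\mathrm{wt}(x)$ for Hamming weight. The following is the form of nearest-codeword hardness that we use.

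**Theorem 3.** *Fix $\varepsilon>0$. There is a deterministic polynomial-time map from systems $\Phi$ of quadratic equations over $\mathbb F_2$ to pairs $(V,\lambda)$, where $V\subseteq\mathbb F_2^N$ is a subspace, $N$ is a power of two, and $\lambda:V\to\mathbb F_2$ is linear and nonzero, such that:*

1. *if $\Phi$ is solvable, some $x\in V$ with $\lambda(x)=1$ has $\mathrm{wt}(x)\le N^\varepsilon$;*
2. *otherwise, every $x\in V$ with $\lambda(x)=1$ has $\mathrm{wt}(x)\ge N^{1-\varepsilon}$.*

*Moreover, $N$ can be made larger than any prescribed constant.*

Solvability of such systems is NP-complete (Fraenkel & Yesha, 1979). The idea of requiring the power sums of a table to be low-degree polynomials comes from OpenAI (2026). We apply it to the codes of Parvaresh and Vardy (2005), using the interpolation argument of Guruswami, Umans, and Vadhan (2009).

**Proof:** Let $w_1,\dots,w_s$ be the variables of $\Phi$ and put $w_0=1$. Each equation then has the form $\sum_{i,j=0}^s c_{ij}w_iw_j=0$. Fix an integer $r\ge3$ with $(2r+3)/(r^2+r+2)\le\varepsilon$. By adding unused variables, assume that $S=s+1$ is a power of two, at least $4r$, and as large as desired. Put
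$$q=S^r,\qquad h=q/S^2,\qquad H=h^r.$$

Construct an irreducible polynomial $E\in\mathbb F_q[X]$ of degree $s$. In characteristic two this takes deterministic polynomial time (Shoup, 1990). Let $K=\mathbb F_q[X]/(E)$, and let $b_i\in K$ be the class of $X^{i-1}$ for $1\le i\le s$. The $b_i$ are linearly independent over $\mathbb F_2$.

For a vector $d=(d_0,\dots,d_{r-1})$ of nonnegative integers, write $[d]=\sum_l d_lh^l$ and $u^d=\prod_l u_l^{d_l}$, with $0^0=1$. The map $d\mapsto[d]$ is a bijection from $\{0,\dots,h-1\}^r$ to $\{0,\dots,H-1\}$. It therefore maps $\{0,\dots,2h-2\}^r$ onto $\{0,\dots,2H-2\}$.

*The construction.* A vector $x$ has a bit $x(p,u,i,j)$ for each $p\in\mathbb F_q$, $u\in\mathbb F_q^r$ and $0\le i,j\le s$. Thus
$$N=q^{r+1}S^2=S^{r^2+r+2}.$$
Let $V$ consist of the vectors that satisfy the following conditions for all $i,j$.

(a) For each $d\in\{0,\dots,2h-2\}^r$, the function $p\mapsto\sum_u x(p,u,i,j)\,u^d$ is given by a polynomial $P_{d,ij}\in\mathbb F_q[X]$ of degree less than $q/2$.

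(b) The class of $P_{d,ij}$ in $K$ depends on $d$ only through $t=[d]$. Call this class $M_{ij}(t)$.

(c) For all $t$, we have $M_{ij}(t)=M_{ji}(t)$, and $\sum_{i,j}c_{ij}M_{ij}(t)=0$ for every equation of $\Phi$.

(d) For $t<H$, we have $M_{ij}(2t)=M_{ij}(t)^2$.

(e) For $t<H$, we have $\sum_{i=1}^s b_iM_{ij}(t)=M_{0j}(t+1)$.

There are polynomially many conditions. All are linear over $\mathbb F_2$, since squaring is additive. Put $\lambda(x)=M_{00}(0)$, which lies in $\mathbb F_2$ by (d).

*Suppose that $w$ solves $\Phi$.* Let $\xi=\sum_{i\ge1}w_ib_i$. For $0\le l<r$, let $f_l\in\mathbb F_q[X]$ be the polynomial of degree less than $s$ that represents $\xi^{h^l}$. Set $x(p,u,i,j)=w_iw_j$ when $u=(f_0(p),\dots,f_{r-1}(p))$, and set all other bits to 0.

Then $P_{d,ij}=w_iw_j\prod_l f_l^{d_l}$, which has degree at most $2rhs<q/2$. Consequently $M_{ij}(t)=w_iw_j\xi^t$. Conditions (a)–(e) hold, $\lambda(x)=1$, and $\mathrm{wt}(x)\le qS^2=S^{r+2}\le N^\varepsilon$.

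*Suppose that $x\in V$ has $\lambda(x)=1$ and $\mathrm{wt}(x)<qH/2$.* We show that $\Phi$ is solvable. This proves the second claim, because
$$qH/2=\frac{N}{2S^{2r+2}}\ge N^{1-\varepsilon}.$$

By counting coefficients, there is a nonzero polynomial
$$Q(X,Y)=\sum_{d\in\{0,\dots,h-1\}^r}Q_d(X)\,Y^d,\qquad \deg Q_d<q/2,$$
over $\mathbb F_q$ that vanishes at every $(p,u)$ for which some bit $x(p,u,i,j)$ is 1. Since $E$ has no root in $\mathbb F_q$, we may divide $Q$ by a power of $E$ and assume that some $Q_d$ is not divisible by $E$. Hence
$$R(T)=\sum_d (Q_d\bmod E)\,T^{[d]}\in K[T]$$
is nonzero. Let $D<H$ be its degree.

For $d'\in\{0,\dots,h-1\}^r$, the polynomial $\sum_dQ_dP_{d+d',ij}$ has degree less than $q$. Its value at any $p\in\mathbb F_q$ is
$$\sum_u x(p,u,i,j)\,u^{d'}Q(p,u)=0,$$
so it is the zero polynomial.

Let $\overline K$ be an algebraic closure of $K$. Define $\overline K$-linear functions $\Lambda_{ij}$ on the polynomials of degree at most $2H-2$ by $\Lambda_{ij}(T^t)=M_{ij}(t)$. Reducing the identity just proved modulo $E$ gives
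$$\Lambda_{ij}(T^tR)=0\qquad(0\le t<H).\tag{1}$$
Since $\Lambda_{00}(1)=1$, it follows that $D\ge1$.

By (1), each $\Lambda_{ij}$ vanishes on the multiples of $R$ of degree less than $2D$. Using representatives of degree less than $2D$, we may therefore regard $\Lambda_{ij}$ as a linear function on the algebra $\mathcal A=\overline K[T]/(R)$. If $\deg g<D$, then both $g^2$ and $Tg$ have degree less than $2D$. So (d) and (e) give, for all $g\in\mathcal A$,
$$\Lambda_{ij}(g^2)=\Lambda_{ij}(g)^2,\qquad \sum_{i=1}^s b_i\Lambda_{ij}(g)=\Lambda_{0j}(Tg).\tag{2}$$
The first identity shows that $\Lambda_{ij}$ vanishes on nilpotent elements and takes values in $\mathbb F_2$ on idempotents.

By the Chinese remainder theorem, $1=\sum_\rho e_\rho$ in $\mathcal A$. Here $\rho$ ranges over the distinct roots of $R$, each $e_\rho$ is idempotent, and $(T-\rho)e_\rho$ is nilpotent. Since $\Lambda_{00}(1)=1$, we can choose $\rho$ with $\Lambda_{00}(e_\rho)=1$. Put $a_{ij}=\Lambda_{ij}(e_\rho)\in\mathbb F_2$. The second identity in (2) yields
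$$\sum_{i=1}^s b_ia_{ij}=\rho\,a_{0j}\qquad(0\le j\le s).$$
Taking $j=0$ gives $\rho=\sum_{i\ge1} b_ia_{i0}$. The independence of the $b_i$ now implies $a_{ij}=a_{i0}a_{0j}$ for $i\ge1$, and this also holds for $i=0$ because $a_{00}=1$. By (c), the matrix $(a_{ij})$ is symmetric and satisfies $\sum c_{ij}a_{ij}=0$ for every equation. Thus $w_i=a_{i0}$ solves $\Phi$.

Finally, if $\lambda$ vanishes on $V$, then $\Phi$ is unsolvable. In that case we output $V=\{0^N,1^N\}$ and $\lambda(x)=x_1$ instead. $\square$

## 3. Negative results

### 3.1. Sparse parity tests

A random sparse parity is rarely 1 on a vector of low weight and is nearly unbiased on a vector of high weight. This is a standard observation, used for example by Brakerski et al. (2019). We need an explicit version. Property 2 below holds for vectors of every weight, and it is what lowers the constant for XOR-MPA from $\frac23$ to $\frac12$.

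**Lemma 4.** *Fix $0<\varepsilon<1/4$ and $C\ge1$. For every sufficiently large power of two $N$, one can construct in time polynomial in $N$ a multiset $\mathcal D$ of vectors in $\mathbb F_2^N$ such that, for all $x\in\mathbb F_2^N$:*

1. $\pi_{\mathcal D}(x)\le\mathrm{wt}(x)\,N^{3\varepsilon-1}$;
2. $\pi_{\mathcal D}(x)\le\frac12+N^{-C}$;
3. *if $\mathrm{wt}(x)\ge N^{1-\varepsilon}$, then* $\pi_{\mathcal D}(x)\ge\frac12-N^{-C}$.

**Proof:** Identify the coordinates with the field $\mathbb F_N$, and fix a subset $U$ of size $\lceil N^{2\varepsilon}\rceil$. Choose $\lceil C/\varepsilon\rceil$ independent maps $u\mapsto\beta u+\beta'$, with $\beta,\beta'$ uniform in $\mathbb F_N$. Let $J$ be the union of the images of $U$ under these maps.

Independently, choose $\zeta\in\mathbb F_2^N$ from an explicit polynomial-size multiset such that $|\mathbb E(-1)^{\langle\zeta,y\rangle}|\le N^{-C}$ for all $y\ne0$ (Naor & Naor, 1993). Let $a$ equal $\zeta$ on $J$ and 0 elsewhere. The multiset $\mathcal D$ lists the vector $a$ for each of the polynomially many outcomes.

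Condition on $J$. If $J$ misses the support of $x$, then $\langle a,x\rangle=0$. Otherwise the probability that $\langle a,x\rangle=1$ is within $N^{-C}/2$ of $\frac12$. This proves property 2.

The probability that $J$ meets the support is at most $\lceil C/\varepsilon\rceil\,|U|\,\mathrm{wt}(x)/N$. This proves property 1 for large $N$.

Now let $\mathrm{wt}(x)\ge N^{1-\varepsilon}$. Under one random map, the images of the elements of $U$ are uniform and pairwise independent. The number of elements mapped into the support has mean at least $N^\varepsilon$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $N^{-\varepsilon}$. So $J$ misses the support with probability at most $N^{-C}$, and
$$\pi_{\mathcal D}(x)\ge\tfrac12(1-N^{-C})^2\ge\tfrac12-N^{-C}.\qquad\square$$

### 3.2. Bounds in terms of the dimension

**Theorem 5.** *For all constants $0<\gamma<1$ and $C\ge1$, it is NP-hard to distinguish instances of $\Pi$ with $\mathrm{opt}\ge(1-n^{\gamma-1})m$ from those with $\mathrm{opt}\le(\frac12+n^{-C})m$. In particular, $\Pi$ is not approximable within $\frac12+n^{\gamma-1}$ unless $\mathrm P=\mathrm{NP}$.*

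**Proof:** Apply Theorem 3 and Lemma 4 with $\varepsilon=\gamma/4$, and then apply Lemma 2 with $A=\mathcal D$. If $\Phi$ is solvable, some $x$ with $\lambda(x)=1$ has $\pi_{\mathcal D}(x)\le N^{4\varepsilon-1}=n^{\gamma-1}$. If $\Phi$ is unsolvable, part 2 of Lemma 2 applies with $\delta=n^{-C}$.

For the last statement, use this gap with $\gamma/2$ in place of $\gamma$ and with $C=1$. For large $n$,
$$\left(\tfrac12+n^{\gamma-1}\right)\left(1-n^{\gamma/2-1}\right)>\tfrac12+n^{-1}.\qquad\square$$

### 3.3. Bounds in terms of the sample size

**Theorem 6.** *If $0<\kappa<1$ and $0<\tau<\kappa/2$, then $\mathrm{Gap}_\Pi(\kappa,\tau)$ is NP-hard under randomized reductions.*

**Proof:** Choose a rational $C$, and then $\varepsilon>0$, such that
$$\frac1{1-2\tau}<C<\frac1{1-\kappa},\qquad C(1-\kappa)<1-4\varepsilon.$$
Apply Theorem 3 and Lemma 4 with these constants. Let $A$ consist of $m=\lceil N^C\rceil$ independent samples from $\mathcal D$, and apply Lemma 2.

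Suppose that $\Phi$ is solvable. Fix $x\in V$ with $\lambda(x)=1$ and $\mathrm{wt}(x)\le N^\varepsilon$. The expectation of $m\,\pi_A(x)$ is at most $mN^{4\varepsilon-1}$, which is $o(m^\kappa)$ by the choice of $\varepsilon$. By Markov's inequality, $\mathrm{opt}\ge m-m^\kappa$ with probability $1-o(1)$.

Suppose that $\Phi$ is unsolvable. By Hoeffding's inequality and a union bound,
$$\Pr\left[\exists x\in V:\ |\pi_A(x)-\pi_{\mathcal D}(x)|>\tfrac12m^{-\tau}\right]\le2^{N+1}\exp\left(-\tfrac12m^{1-2\tau}\right).$$
This is $o(1)$ because $C(1-2\tau)>1$. Also $N^{-C}\le\frac12m^{-\tau}$ for large $N$. So with probability $1-o(1)$, part 2 of Lemma 2 applies with $\delta=m^{-\tau}$. $\square$

**Corollary 7.** *Let $0<\gamma<1/3$ and $\alpha=\frac12+m^{\gamma-1/3}$. The $\alpha$-gap problem for $\Pi$ is NP-hard under randomized reductions. Hence $\Pi$ has no randomized polynomial-time $\alpha$-approximation algorithm unless $\mathrm{NP}=\mathrm{RP}$.*

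**Proof:** Apply Theorem 6 with $\kappa=2/3$ and $\tau=1/3-\gamma/2$, and put $c=\lceil m-m^{2/3}\rceil$. For large $m$ we have $\alpha c>(\frac12+m^{-\tau})m$. An approximation algorithm would thus give $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. $\square$

## 4. Positive results

We now show that the exponents in Section 3 are best possible, in the senses stated in Section 1.3.

### 4.1. Packing contradictions

Let $L$ be a system with equations numbered $1,\dots,m$. A *contradiction* is a set $I\subseteq\{1,\dots,m\}$ of equations whose sum is the equation $0=1$. A *packing* assigns weights $y_I\ge0$ to the contradictions so that
$$\sum_{I\ni i}y_I\le1\qquad(1\le i\le m).$$
Let $\nu(L)$ be the largest total weight of a packing.

**Lemma 8.**

1. *The inequality $\mathrm{opt}(L)\le m-\nu(L)$ holds, and it has a polynomial-size certificate that can be checked in polynomial time.*
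2. *There are numbers $z_1,\dots,z_m\ge0$ with sum $\nu(L)$ such that $\sum_{i\in I}z_i\ge1$ for every contradiction $I$.*

**Proof:** Let $W$ be the set of equations violated by an assignment. Every contradiction meets $W$, so every packing satisfies
$$\sum_I y_I\le\sum_{i\in W}\sum_{I\ni i}y_I\le|W|.$$
The packing program has $m$ constraints besides nonnegativity. An optimal vertex therefore has at most $m$ nonzero weights, each a ratio of determinants of 0–1 matrices of order at most $m$. These weights and their contradictions form the certificate. Part 2 is linear programming duality. $\square$

The next lemma shows that a system without a large packing has a good assignment.

**Lemma 9.** *Let $L$ have $m$ equations, and let $k$ be a real number with $1\le k\le m/8$. If $\nu(L)\le k$, then*
$$\mathrm{opt}(L)\ \ge\ \frac m2+\frac{m}{14\sqrt k}-k.$$

**Proof:** Take $z$ from Lemma 8. Call equation $i$ *light* if $z_i\le2k/m$, and *heavy* if $z_i\ge\frac12$. Since $\sum_i z_i\le k$, the number $b$ of light equations is at least $m/2$, and at most $2k$ equations are heavy. No light equation is heavy, because $2k/m\le\frac14$. Put
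$$\ell=\left\lfloor\frac m{8k}\right\rfloor,\qquad\text{so that}\qquad \ell\ge1\quad\text{and}\quad\frac m{16k}\le\ell\le\frac m8.$$

For an assignment $v$, let $\psi_i(v)=1$ if $v$ satisfies equation $i$, and let $\psi_i(v)=-1$ otherwise. Expectations below are over a uniformly random $v$. A product $\prod_{i\in I}\psi_i$ equals $-1$ raised to an affine function of $v$. Its expectation is $-1$ if $I$ is a contradiction, and is 0 or 1 otherwise. This gives the following fact.

> $(\ast)$ Any product of at most $2\ell$ light factors $\psi_i$ and at most one further non-heavy factor has nonnegative expectation. Repeated factors are allowed.

Indeed, after cancelling squares, the product is over a set $I$ with
$$\sum_{i\in I}z_i<2\ell\cdot\frac{2k}m+\frac12\le1,$$
and such a set is not a contradiction.

Let $\sigma_j$ be the $j$th elementary symmetric polynomial in the $b$ light functions $\psi_i$, with $\sigma_0=1$ and $\sigma_{-1}=0$. Since $\psi_i^2=1$,
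$$\sigma_1\sigma_j=(j+1)\sigma_{j+1}+(b-j+1)\sigma_{j-1}.\tag{3}$$
Define
$$\theta=\sqrt{\ell(b-\ell+1)},\qquad g=\sigma_\ell+\frac\theta\ell\,\sigma_{\ell-1}.$$
We will average the objective with weights $g^2$. By $(\ast)$, every term in the expansion of $g^2$ has nonnegative expectation. The diagonal terms are positive, so $\mathbb E[g^2]>0$.

*Light equations.* Applying (3) with $j=\ell$ and $j=\ell-1$ gives
$$(\sigma_1-\theta)g=(\ell+1)\sigma_{\ell+1}+\frac\theta\ell(b-\ell+2)\sigma_{\ell-2}.$$
Hence $(\sigma_1-\theta)g^2$ is a nonnegative combination of products of at most $2\ell+1$ light factors. By $(\ast)$,
$$\mathbb E[\sigma_1g^2]\ge\theta\,\mathbb E[g^2].$$

*Other equations.* If $i$ is neither light nor heavy, then $(\ast)$ gives $\mathbb E[\psi_ig^2]\ge0$. If $i$ is heavy, we use the trivial bound $\mathbb E[\psi_ig^2]\ge-\mathbb E[g^2]$.

Adding these inequalities gives
$$\mathbb E\Big[g^2\sum_{i=1}^m\psi_i\Big]\ge(\theta-2k)\,\mathbb E[g^2].$$
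So some assignment $v$ has $\sum_i\psi_i(v)\ge\theta-2k$, and it satisfies at least $m/2+\theta/2-k$ equations. Finally,
$$\theta^2\ge\frac m{16k}\cdot\frac{3m}8\ge\frac{m^2}{49k}.\qquad\square$$

### 4.2. The limit of NP-hardness

Put
$$\alpha_0(m)=\frac12+\frac1{16}\,m^{-1/3}.$$

**Theorem 10.** *Every instance of $\Pi$ has a feasible hypothesis $f$, a rational number $B$, and a certificate that $\mathrm{opt}\le B$, such that $f$ has value at least $\alpha_0(m)B$. These objects have polynomial size and can be verified in polynomial time.*

**Proof:** By Lemma 1, it suffices to treat a system $L$. If the constant 1 is feasible, we afterwards take the better of the two hypotheses and the larger of $B$ and the value of that constant.

Delete all equations of the form $0=1$. This preserves the value of every assignment. Since $\alpha_0$ is decreasing, we may let $m$ denote the number of remaining equations. A uniformly random assignment now satisfies at least $m/2$ of them on average.

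If $m<23$, the verifier can compute the optimum by testing every subsystem for consistency. We then take an optimal assignment and $B=\mathrm{opt}(L)$. Otherwise put $k=m^{2/3}/8$, so that $1\le k\le m/8$.

*Case 1: $\nu(L)\le k$.* Take $B=m$. By Lemma 9, some assignment satisfies at least
$$\frac m2+\left(\frac{\sqrt8}{14}-\frac18\right)m^{2/3}\ \ge\ \frac m2+\frac{m^{2/3}}{16}=\alpha_0(m)B$$
equations.

*Case 2: $\nu(L)>k$.* Take $B=m-\nu(L)$, certified by Lemma 8, and any assignment that satisfies at least $m/2$ equations. Since $\alpha_0(m)=\frac12(1+k/m)$,
$$\alpha_0(m)B\le\frac m2\left(1+\frac km\right)\left(1-\frac km\right)\le\frac m2.\qquad\square$$

**Corollary 11.**

1. *The $\alpha_0(m)$-gap problem for $\Pi$ is in coNP.*
2. *If this gap problem is NP-hard under randomized reductions, then the polynomial hierarchy collapses.*
3. *If finding an $\alpha_0(m)$-approximation for $\Pi$ is NP-hard under deterministic polynomial-time Turing reductions, then $\mathrm{NP}=\mathrm{coNP}$.*

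**Proof:** If $\mathrm{opt}<\alpha_0c$, the number $B$ in Theorem 10 satisfies $\alpha_0B\le\mathrm{opt}<\alpha_0c$. So $B<c$, and the certificate proves that $\mathrm{opt}<c$. No YES instance has such a certificate. This proves part 1.

For part 2, consider the following protocol for unsatisfiability. Arthur runs the reduction from SAT with public coins, and Merlin supplies the certificate of part 1 for the resulting instance. Merlin succeeds with probability at least $2/3$ on unsatisfiable formulas and at most $1/3$ on satisfiable ones. Thus $\mathrm{coNP}\subseteq\mathrm{AM}$, and the hierarchy collapses (Boppana, Håstad, & Zachos, 1987).

For part 3, simulate the reduction from SAT nondeterministically. At each new query, guess and verify the objects of Theorem 10 and answer with $f$. Answer repeated queries as before. Some branch completes the simulation. Every completed branch uses only valid approximations, so it decides SAT correctly. Hence SAT is in coNP. $\square$

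Lemma 9 also shows that the condition $\tau<\kappa/2$ in Theorem 6 is sharp for all $\kappa<2/3$.

**Theorem 12.** *If $0<\kappa<2/3$ and $\tau>\kappa/2$, then $\mathrm{Gap}_\Pi(\kappa,\tau)$ is in coNP. It is therefore not NP-hard under randomized reductions unless the polynomial hierarchy collapses.*

**Proof:** Instances with bounded $m$ can be solved exactly, and the constant 1 can be checked directly. So consider a system $L$ with $m$ large, and put $k=m^\kappa$. Both $\kappa$ and $1-\tau$ are smaller than $1-\kappa/2$, so
$$\frac m{14\sqrt k}-k>m^{1-\tau}.$$
By Lemma 9, every NO instance has $\nu(L)>k$. Lemma 8 then certifies that $\mathrm{opt}(L)<m-m^\kappa$. The last statement follows as in Corollary 11. $\square$

### 4.3. Algorithms

The first algorithm shows that the exponent in Theorem 5 is optimal. It uses the disjoint-bases method known for the nearest codeword problem (Berman & Karpinski, 2002; Alon, Panigrahy, & Yekhanin, 2009).

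In both proofs below, we pass to a system $L$, delete its equations $0=1$, and let $m$ count those that remain. We fix an optimal assignment $v^*$ and let $k$ be the number of equations it violates.

**Theorem 13.** *$\Pi$ is approximable within $n/(2n-1)>\frac12+\frac1{4n}$ in deterministic polynomial time.*

**Proof:** Put $L_1=L$. For $j=1,\dots,m+1$, let $B_j$ be a maximal subsystem of $L_j$ with linearly independent left sides. Let $v_j$ be any solution of $B_j$, and put $L_{j+1}=L_j\setminus B_j$.

Let $j$ be the first index for which $v^*$ satisfies all of $B_j$. The subsystems $B_i$ are disjoint, so $v^*$ violates at least $j-1$ equations outside $L_j$, and $j-1\le k$. The left sides of $B_j$ span those of $L_j$, so $v_j$ and $v^*$ satisfy the same equations of $L_j$. The number of equations that $v_j$ violates is therefore at most
$$n(j-1)+k-(j-1)\le nk.$$

The method of conditional expectations gives another assignment that satisfies at least $m/2$ equations. The best of all these assignments has ratio at least
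$$\frac{\max\{m/2,\ m-nk\}}{m-k}.$$
This expression is at least $n/(2n-1)$, its value at $k=m/(2n)$. $\square$

The second algorithm is a randomized form of the elimination procedure of Crowston et al. (2010).

**Theorem 14.** *$\Pi$ is approximable within $\frac12+\frac14m^{-1/2}$ in randomized polynomial time.*

**Proof:** If $m<9$, solve the system exactly. Otherwise, repeat the following steps until no equation remains.

1. Delete pairs of equations with equal left sides and different right sides, until no such pair is left.
2. Delete all equations $0=0$, and add their number to a counter $G$, which starts at 0.
3. If any equation remains, choose one uniformly at random and impose it by eliminating a variable.

Because of step 1, step 3 never creates the equation $0=1$. It always creates at least one equation $0=0$. Any solution of the imposed equations satisfies exactly $(m+G)/2$ equations of $L$, where $G$ is the final count.

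If $k>\sqrt m/2$, the ratio is at least
$$\frac{m/2}{m-k}\ge\frac12+\frac k{2m}\ge\frac12+\frac1{4\sqrt m}.$$

Suppose that $k\le\sqrt m/2$. Consider an execution of step 3 at which $G<\sqrt m/2$ and $v^*$ satisfies every equation imposed so far. Among the remaining equations, those that $v^*$ satisfies outnumber those it violates by $m-2k-G\ge m/2$. So at least $m/2$ equations remain, and $v^*$ violates the next choice with probability at most $2k/m\le1/\sqrt m$.

At most $\lceil\sqrt m/2\rceil$ choices are needed for $G$ to reach $\sqrt m/2$. It fails to do so with probability at most $\frac12+1/\sqrt m\le\frac56$. A successful run satisfies at least $m/2+\sqrt m/4$ equations, which gives the stated ratio. Taking the best of several independent runs makes the failure probability as small as desired. $\square$
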